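# A Short Regret Analysis of Sketched Reward Imputation for Contextual Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

SPUIR (Zhang et al., 2023) is a policy for contextual batched bandits that imputes the rewards of unplayed actions and sketches the resulting regression. We give a short proof of its regret bound. One identity controls the estimation error, and one telescoping sum controls the cost of batching. A separate contraction argument shows that the imputation constant is independent of the horizon. The proof covers the original tuning, removes the condition numbers from the leading term, and improves the dependence on the sketch accuracy. The batching term needs a correction, from $\sqrt M\,dB\log T$ to $MdB$: an example shows that the original expression fails when there are many actions.

## 1 Introduction

In contextual batched bandits (CBB), an agent chooses among $M$ actions given $d$-dimensional contexts. It revises its policy only between episodes of $B$ steps. The main result of Zhang et al. (2023), their Theorem 4, bounds the regret of SPUIR over $T=NB$ steps. We take it in the form that their Appendix B.4 derives from their Eq. (48) and Lemma 3 of Han et al. (2020): with probability at least $1-N(\delta_1+\delta_2)$,

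$$
\mathrm{Reg}(N,B)\le 2\alpha C_{\rm reg}\sqrt{10M}\,\log(T+1)\big(\sqrt{dT}+dB\big)+O\big(T\sqrt{\rho_\lambda\varepsilon d}/B\big). \tag{1}
$$

Their proof analyzes an unsketched estimator and then transfers the result to the sketched one. It uses approximate matrix multiplication, a sketched ridge regression theorem of Wang et al. (2017), Lidskii's theorem, Stolz's theorem, and the lemma of Han et al. We need none of these. Beyond textbook linear algebra, we use only Hoeffding's inequality and the subspace embedding property of the sketch, both of which the original also uses. Our contributions are as follows.

(1) We read the error of the sketched estimator directly from its normal equation (Theorem 1).

(2) We prove that the imputation constant can be chosen independently of $N$ (Theorem 2). The original argument invokes monotone convergence without establishing monotonicity.

(3) We sum the confidence widths by a triangle inequality, which gives the regret bound (Theorem 3). Remarks 1–3 compare it with (1).

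**Related Work.** We know of no other proof of the SPUIR bound. The combination of Hoeffding's inequality and optimism comes from Auer (2002) and Chu et al. (2011). Bounding the imputation error by its discounted $\ell_1$-norm is due to Zhang et al. (2023). Embedding the joint span of the design and the response is standard in sketching (Sarlós, 2006; Woodruff, 2014).

The closest result to our Lemma A.2 is that of Zhu et al. (2026). They use the potential $\operatorname{tr}(V^{-1/2})$ for rank-one updates, through a case distinction and a convexity argument. Howson et al. (2023) obtain an additive cost of delay by comparing delayed and undelayed Gram matrices. Our triangle inequality is a matrix version of the index shift familiar from analyses of AdaGrad. The log-determinant estimate appears in Hazan et al. (2007), and comparing norms by a determinant ratio appears in Abbasi-Yadkori et al. (2011).

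## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_V^2=x^\top Vx$.

**Contexts and rewards.** The contexts $s_{n,b}\in\mathbb R^d$, for $0\le n\le N$ and $b\in[B]$, form an arbitrary fixed sequence. They satisfy $\|s_{n,b}\|\le1$, the normalization that (1) inherits from Han et al. Action $A$ has mean reward $\langle\theta_A^*,s\rangle$, where $\|\theta_A^*\|\le C_\theta$, and rewards lie in $[-C_R,C_R]$. Episode $0$ is played uniformly at random. If $A_{n,b}$ denotes the action played, then

$$
\mathrm{Reg}(N,B)=\sum_{n\in[N],\,b\in[B]}\Big[\max_A\langle\theta_A^*,s_{n,b}\rangle-\langle\theta^*_{A_{n,b}},s_{n,b}\rangle\Big].
$$

**The policy.** Fix an action and omit its subscript. In episode $k$, let $S^k$ and $R^k$ hold the contexts and rewards of the steps at which it is played. Let $\hat S^k$ hold the other contexts, which receive the imputed rewards $\hat R^k=\hat S^k\tilde\theta^k$.

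SPUIR draws fresh sparse Johnson–Lindenstrauss transforms (SJLTs) $\Pi^k$ and $\hat\Pi^k$. Each has $c$ rows in $D$ equal blocks. In each block, every column has one entry $\pm D^{-1/2}$, with independent uniform sign and position. Put $\Gamma^k=\Pi^kS^k$ and $\hat\Gamma^k=\hat\Pi^k\hat S^k$. Starting from zero, the algorithm updates

$$
\begin{aligned}
G^{k+1}&=G^k+\Gamma^{k\top}\Gamma^k, & p^{k+1}&=p^k+\Gamma^{k\top}\Pi^kR^k,\\
\hat G^{k+1}&=\eta\hat G^k+\hat\Gamma^{k\top}\hat\Gamma^k, & \hat p^{k+1}&=\eta\hat p^k+\hat\Gamma^{k\top}\hat\Pi^k\hat R^k,
\end{aligned}
$$

and sets

$$
W^n=\lambda I+G^n+\gamma\hat G^n,\qquad \tilde\theta^n=(W^n)^{-1}(p^n+\gamma\hat p^n).
$$

Here $\lambda>0$, $\gamma\in[0,1]$ and $\eta\in(0,1)$. In episode $n\ge1$ it plays an action maximizing $\langle\tilde\theta^n_A,s\rangle+\alpha\|s\|_{(W_A^n)^{-1}}$, where $\alpha\ge0$.

**Regression form.** For a given action and episode $n$, stack the blocks $[S^k,R^k]$ and $\sqrt{\gamma\eta^{n-1-k}}\,[\hat S^k,\hat R^k]$, $0\le k<n$, into a matrix $[X,y]$. Let $\Pi$ be block diagonal with the corresponding sketches. Then $W^n=\lambda I+X^\top\Pi^\top\Pi X$, and $\tilde\theta^n$ minimizes

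$$
F^{\rm S}(\theta)=\|\Pi(y-X\theta)\|^2+\lambda\|\theta\|^2.
$$

The unsketched counterparts are $\Psi=\Psi_A^n=\lambda I+X^\top X$ and $F(\theta)=\|y-X\theta\|^2+\lambda\|\theta\|^2$.

As in the original, the bound involves quantities determined by the run. With maxima over all actions and $n\in[N]$, they are

$$
\rho_\lambda=\max_{A,n}\frac{\|X\|^2}{\|X\|^2+\lambda},\qquad
Q=\max_{A,n}\sqrt{\frac{\min F}{\sigma_{\min}(\Psi)}},\qquad
C_S=\max_n\frac1{\sqrt d}\sum_b\|s_{n,b}\|,
$$

$$
f_{\rm Imp}(n)=\max_A\sum_{k=0}^{n-1}\eta^{(n-k)/2}\sum_b\big|\langle\tilde\theta_A^k-\theta_A^*,s_{k,b}\rangle\big|.
$$

The last is Eq. (17) of the original appendix, written for the rewards that SPUIR actually imputes, including those of episode $0$.

**Assumption 1 (Conditional Independence).** For each $n$, given the actions and sketches of episodes $0,\dots,n-1$, the rewards of those episodes are independent and have the prescribed means.

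This spells out the hypothesis of the original analysis, which conditions on the design and treats the sketches as independent of the data. Section 4 gives a version without it.

## 3 Theoretical Analysis

Let $\varepsilon,\delta_1\in(0,1)$, $\delta_2\in(0,0.1]$ and $M=O(\mathrm{poly}(d))$. With suitable implied constants, take

$$
D=\Theta\big(\varepsilon^{-1}\log^3(d/\delta_2)\big),\qquad c=\Omega\big(\varepsilon^{-2}d\log^8(d/\delta_2)\big).
$$

Put $\nu=C_R\sqrt{2\log(2MB/\delta_1)}$. Under Assumption 1, the following three theorems hold together on one event of probability at least $1-N(\delta_1+\delta_2)$. The proofs are in Appendix A.

**Theorem 1 (Instantaneous Regret Bound).** *For all $A$, $n\in[N]$ and $s=s_{n,b}$,*

$$
\big|\langle\tilde\theta_A^n-\theta_A^*,s\rangle\big|\le\Big[\sqrt\lambda\,C_\theta+\nu+\sqrt{\gamma/\eta}\,f_{\rm Imp}(n)\Big]\|s\|_{(\Psi_A^n)^{-1}}+\tfrac14\varepsilon\sqrt{\rho_\lambda}\,Q\|s\|.
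$$

**Theorem 2 (Bounded Imputation Bias).** *There is a finite $C_0=C_0(d,B,\lambda,\eta)$ such that, for all $n\in[N]$,*

$$
f_{\rm Imp}(n)\le\frac{BC_0}{\sqrt\lambda\,(1-\sqrt\eta)}\Big[\sqrt\lambda\,C_\theta+C_R\sqrt{2dB\log(4Md/\delta_2)}\Big].
$$

**Theorem 3 (Regret Bound of SPUIR).** *Let $C_{\rm Imp}$ be any upper bound on $f_{\rm Imp}(1),\dots,f_{\rm Imp}(N)$, and put*

$$
\omega=\sqrt\lambda\,C_\theta+\nu+\sqrt{\gamma/\eta}\,C_{\rm Imp},\qquad C_\alpha=(1+\rho_\lambda\varepsilon/5)^{1/2},\qquad C_{\rm reg}=(1-\rho_\lambda\varepsilon/5)^{-1/2}.
$$

*If $\alpha\ge\omega C_\alpha$, then*

$$
\mathrm{Reg}(N,B)\le2\alpha C_{\rm reg}\left[\sqrt{MdT\log\Big(1+\frac T{\lambda Md}\Big)}+\frac{MdB}{\sqrt\lambda}\right]+\frac{QC_S}2\cdot\frac{T\varepsilon\sqrt{\rho_\lambda d}}B. \tag{2}
$$

The bound in Theorem 2 involves neither $N$ nor $\alpha$, and $C_\alpha<1.1$. An admissible $\alpha$ can therefore be fixed in advance.

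**Remark 1 (Recovering the Original Bound).** The original tuning has $\lambda C_\theta$ in place of $\sqrt\lambda\,C_\theta$, and its derivation requires $\lambda\ge1$. In that range our $\omega$ is no larger. The original $C_\alpha$ and $C_{\rm reg}$ grow with the condition number of $\Psi$. They are at least $(1+\rho_\lambda\varepsilon/3)^{1/2}$ and $(1-2\rho_\lambda\varepsilon/9)^{-1/2}$, respectively. Hence Theorem 3 applies to the original $\alpha$, with a $C_{\rm reg}$ that is no larger.

Write $\ell=\log(T+1)$, so that $\sqrt\ell\le2\ell$. The bracket in (2) is at most $\sqrt{10M}\,\ell\,(\sqrt{dT}+dB)$ whenever

$$
M\le10\lambda\ell^2\qquad\text{or}\qquad B\le\ell\sqrt{\lambda T/(Md)}.
$$

The first condition holds in all the original experiments. For all remaining parameters, (1) follows once $C_{\rm reg}$ is multiplied by $\sqrt{M/(10\lambda)}/\ell$. Remark 3 shows that a correction is unavoidable.

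**Remark 2 (The Sketching Term).** The last term of (2) has $\varepsilon$ where (1) has $\sqrt\varepsilon$. The constant hidden in (1) is an upper bound on $2Q$ times a norm of one episode's context matrix (Eqs. (46)–(47) of the original appendix). That derivation uses the matrix $1$-norm of one action's rows, whereas our $C_S$ accounts for every step of the episode. Both norms can grow linearly in $B$.

**Remark 3 (Necessity of the Correction).** With its original constants, (1) can fail. Take

$$
\gamma=0,\quad\lambda=1,\quad\varepsilon=\tfrac12,\quad B=d^3,\quad N=d^4,\quad M=N+1,\quad\delta_1=\delta_2=\tfrac1{10N}.
$$

The contexts of episode $0$ are zero, and every later episode shows each standard basis vector $d^2$ times. Rewards are noiseless, so Assumption 1 holds. The last action has $\theta^*=(1,\dots,1)$, and all others have $\theta^*=0$. Ties go to the lowest-numbered action.

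Work on the embedding event $\mathcal E_0$ of Appendix A.1, which has probability at least $0.95$. Suppose each episode $1\le k<n$ played only action $k$. Then all estimates are zero. Those actions have $W^n\succ I$, while the others have $W^n=I$, so episode $n$ plays only action $n$. By induction, the regret is $T=d^7$.

Here $y=0$, so the sketching term vanishes. Every $\Psi$ is a multiple of $I$, so the original $C_\alpha$ and $C_{\rm reg}$ are below $2$, and $\alpha=O(\sqrt d)$. The right side of (1) is then $O(d^{6.5}\log d)$, which is less than $d^7$ for large $d$.

## 4 Extension of the Analysis

An adaptive policy does not generally satisfy Assumption 1. A larger exploration parameter removes both that assumption and the sketching term.

**Corollary 1 (Regret Bound without Assumption 1).** *Suppose only that each episode's rewards are independent with the prescribed means, given the past and that episode's actions. Keep the sketch parameters above, and let*

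$$
\alpha\ge C_0\Big[\sqrt\lambda\,C_\theta+C_R\sqrt{2B\log(M/\delta_1)+dB\log(1+2T/\lambda)}\Big].
$$

*Then, with probability at least $1-\delta_1-N\delta_2$, (2) holds without its last term.*

## 5 Conclusion and Limitations

The regret bound of SPUIR, with its batching term corrected, follows from the normal equation and a telescoping sum. The constant $C_0$ is at least exponential in $d$, so Theorem 2 and Corollary 1 do not provide a practical tuning. Theorem 3 does not involve $C_0$ and accepts any sharper bound on $f_{\rm Imp}$.

## A Detailed Proofs

Theorem 1 uses the embedding property of Appendix A.1. Theorem 3 adds Lemma A.2. Theorem 2 rests on Lemma A.1 and is needed only to make $C_{\rm Imp}$ independent of the horizon.

We use three events $\mathcal E_0,\mathcal E_1,\mathcal E_2$. Their failure probabilities are at most $N\delta_2/2$, $N\delta_1$ and $N\delta_2/2$, which sum to $N(\delta_1+\delta_2)$.

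### A.1 Approximation Properties of Sketching

We quote two results.

**Hoeffding (1963).** *If $\xi$ has independent centered entries, each lying in an interval of length $2C_R$, and $a$ is fixed, then $|\langle a,\xi\rangle|\le\|a\|C_R\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$.*

**Nelson and Nguyễn (2013, Theorem 9).** *Fix a subspace of dimension at most $m$. With probability at least $1-\delta$, an SJLT with $D=\Theta(t^{-1}\log^3(m/\delta))$ and $c=\Omega(t^{-2}m\log^8(m/\delta))$ preserves all norms in that subspace within a factor $1\pm t$, where $t\in(0,1)$.*

Apply the second result to each of the $2MN$ sketches, conditionally on its data, with $m=d+1$, $t=\varepsilon/15$ and $\delta=\delta_2/(4M)$. Our $c$ and $D$ suffice because $M=O(\mathrm{poly}(d))$. We obtain an event $\mathcal E_0$ on which every sketch preserves squared norms within $1\pm\varepsilon/5$ on the column space of its block, $[S^k,R^k]$ or $[\hat S^k,\hat R^k]$.

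Summing over blocks shows that the symmetric form $\Pi^\top\Pi-I$ has norm at most $\varepsilon/5$ on the column space of $[X,y]$. Thus, for $u,u'$ in that space,

$$
|\langle u,(\Pi^\top\Pi-I)u'\rangle|\le\tfrac\varepsilon5\|u\|\|u'\|. \tag{3}
$$

Since $X^\top X\preceq\rho_\lambda\Psi$, it follows that

$$
C_{\rm reg}^{-2}\,\Psi\preceq W\preceq C_\alpha^2\,\Psi. \tag{4}
$$

Also $\frac45F\le F^{\rm S}\le\frac65F$, so the minimizer of $F^{\rm S}$ satisfies $F(\tilde\theta)\le\frac32\min F$.

### A.2 Proof of Theorem 1

Fix $A$, $n$ and $s=s_{n,b}$, and let $r=y-X\tilde\theta$. The normal equation $X^\top\Pi^\top\Pi r=\lambda\tilde\theta$ rearranges to

$$
\Psi(\tilde\theta-\theta^*)=X^\top(y-X\theta^*)-\lambda\theta^*+X^\top(\Pi^\top\Pi-I)r.
$$

Split $X$ into its observed rows $L$ and its weighted imputed rows $\hat L$. Split $y-X\theta^*$ in the same way into $\xi$ and $\hat\xi$. Taking the inner product with $v=\Psi^{-1}s$ gives

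$$
\langle\tilde\theta-\theta^*,s\rangle=\langle Lv,\xi\rangle+\langle\hat Lv,\hat\xi\rangle-\lambda\langle v,\theta^*\rangle+\langle Xv,(\Pi^\top\Pi-I)r\rangle.
$$

Put $w=\|s\|_{\Psi^{-1}}$, so that $w^2=\|Lv\|^2+\|\hat Lv\|^2+\lambda\|v\|^2$. We bound the four terms in absolute value.

1) The vector $Lv$ depends only on the contexts and earlier actions. By Assumption 1 and Hoeffding's inequality, the first term is at most $\nu w$, except with probability $\delta_1/(MB)$. Let $\mathcal E_1$ be the event that this holds for all $A,n,b$.

2) The second term is at most $w\|\hat\xi\|_1\le w\sqrt{\gamma/\eta}\,f_{\rm Imp}(n)$.

3) The third term is at most $\sqrt\lambda\,C_\theta w$.

4) We have $\|Xv\|\le\sqrt{\rho_\lambda}\,w\le\sqrt{\rho_\lambda/\sigma_{\min}(\Psi)}\,\|s\|$. On $\mathcal E_0$ we also have $\|r\|^2\le F(\tilde\theta)\le\frac32\min F$. By (3), the fourth term is at most $\frac15\sqrt{3/2}\;\varepsilon\sqrt{\rho_\lambda}\,Q\|s\|\le\frac14\varepsilon\sqrt{\rho_\lambda}\,Q\|s\|$. ∎

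### A.3 Proof of Theorem 2

Imputed rewards agree exactly with the current estimate, so they can only damp the next update. The following lemma makes this precise. Fix an action and put

$$
V_n=\lambda I+G^n,\qquad e_n=\tilde\theta^n-\theta^*,\qquad z_n=p^n-V_n\theta^*.
$$

**Lemma A.1 (Stability of Imputation).** *On $\mathcal E_0$, if $\|z_n\|_{V_n^{-1}}\le\beta$ for $0\le n\le N$, then $\|e_n\|_{W^n}\le C_0\beta$ for $0\le n\le N$.*

*Proof.* Let $Z_n=V_n-\eta V_{n-1}$, with $V_{-1}=V_0$. The imputation rule says that $\hat p^{n+1}-\eta\hat p^n=(\hat G^{n+1}-\eta\hat G^n)\tilde\theta^n$. Substituting this into $W^{n+1}\tilde\theta^{n+1}-\eta W^n\tilde\theta^n$ gives

$$
W^{n+1}(e_{n+1}-e_n)=-Z_{n+1}e_n+z_{n+1}-\eta z_n. \tag{5}
$$

Put $\tau=1/(1-\eta)$ and $\kappa=\tau(1+2B\tau/\lambda)$. On $\mathcal E_0$, both $\Gamma^{k\top}\Gamma^k$ and $\hat\Gamma^{k\top}\hat\Gamma^k$ are at most $2BI$, so $\hat G^n\preceq2B\tau I$. Together with $V_n\preceq\tau Z_n$, this gives $Z_n\preceq W^n\preceq\kappa Z_n$. Hence $I-(W^n)^{-1}Z_n$ contracts the $Z_n$-norm by the factor $q=1-1/\kappa$. Since $W^{n+1}$ dominates $Z_{n+1}$, $V_{n+1}$ and $V_n$, (5) yields

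$$
\|e_{n+1}\|_{Z_{n+1}}\le q\|e_n\|_{Z_{n+1}}+2\beta.
$$

Let $g_n=\det V_{n+1}/\det V_n$. All eigenvalues of $V_n^{-1}V_{n+1}$ are at least $1$, so $V_{n+1}\preceq g_nV_n$. Bernoulli's inequality then gives $Z_{n+1}\preceq\tau(g_n-\eta)Z_n\preceq g_n^\tau Z_n$. Iterating from $\|e_0\|_{Z_0}\le\|z_0\|_{V_0^{-1}}\le\beta$, we obtain

$$
\|e_n\|_{Z_n}\le2\beta\sum_{m=0}^nq^m\Big(\frac{\det V_n}{\det V_{n-m}}\Big)^{\tau/2}.
$$

Finally, $V_n\preceq(1+2mB/\lambda)V_{n-m}$. The lemma therefore holds with

$$
C_0=2\sqrt\kappa\sum_{m\ge0}q^m(1+2mB/\lambda)^{\tau d/2}<\infty.\qquad∎
$$

*Proof of Theorem 2.* With $\xi^k=R^k-S^k\theta^*$, we have

$$
z_n+\lambda\theta^*=\sum_{k<n}\Gamma^{k\top}\Pi^k\xi^k. \tag{6}
$$

Each $\Pi^k$ has at most $B$ columns, all of unit norm, so $\|\Pi^k\|^2\le B$. Let $u$ be a column of $V_n^{-1/2}$. The inner product of $u$ with (6) is a linear form in the noise, whose coefficients have squared norm

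$$
\sum_{k<n}\|\Pi^{k\top}\Gamma^ku\|^2\le B\,u^\top G^nu\le B.
$$

Apply Hoeffding's inequality with $\delta=\delta_2/(2Md)$ for every column, action and $n\in[N]$, and call the resulting event $\mathcal E_2$. On $\mathcal E_0\cap\mathcal E_2$, Lemma A.1 applies with $\beta=\sqrt\lambda\,C_\theta+C_R\sqrt{2dB\log(4Md/\delta_2)}$. Thus $\|e_k\|\le C_0\beta/\sqrt\lambda$. Summing the geometric series in $f_{\rm Imp}$ finishes the proof. ∎

### A.4 Proof of Theorem 3

Let $U_A^n=\lambda I+\sum_{k=1}^{n-1}S_A^{k\top}S_A^k$, so that $U_A^n\preceq\Psi_A^n$. In sums over $(n,b)$ below, $A$ stands for $A_{n,b}$.

**Lemma A.2 (Sum of Batched Widths).** *For every sequence of actions,*

$$
\sum_{n,b}\|s_{n,b}\|_{(U_A^n)^{-1}}\le\sqrt{MdT\log\Big(1+\frac T{\lambda Md}\Big)}+\frac{MdB}{\sqrt\lambda}.
$$

*Proof.* The matrix square root is operator monotone, so $\Delta_A^n=(U_A^n)^{-1/2}-(U_A^{n+1})^{-1/2}$ is positive semidefinite. Its norm is therefore at most its trace. For $\|s\|\le1$, the triangle inequality gives

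$$
\|s\|_{(U_A^n)^{-1}}\le\|s\|_{(U_A^{n+1})^{-1}}+\operatorname{tr}\Delta_A^n.
$$

Each trace occurs at most $B$ times. For each action, the traces telescope to at most $d/\sqrt\lambda$. They contribute at most $MdB/\sqrt\lambda$ in total.

For the remaining terms,

$$
\sum_{n,b}\|s_{n,b}\|^2_{(U_A^{n+1})^{-1}}=\sum_{A,n}\operatorname{tr}\big(I-(U_A^{n+1})^{-1}U_A^n\big)\le\sum_A\log\det\frac{U_A^{N+1}}\lambda\le Md\log\Big(1+\frac T{\lambda Md}\Big).
$$

The first inequality applies $1-x\le-\log x$ to eigenvalues. The second is the AM–GM inequality for $Md$ eigenvalues whose sum is at most $Md+T/\lambda$. Cauchy–Schwarz over the $T$ steps finishes the proof. ∎

*Proof of Theorem 3.* Fix a step with context $s$ and played action $A$, and let $Y=\frac14\varepsilon\sqrt{\rho_\lambda}\,Q\|s\|$. By Theorem 1, (4) and $\alpha\ge\omega C_\alpha$, the estimated reward of every action $A'$ is within $\alpha\|s\|_{(W_{A'}^n)^{-1}}+Y$ of its mean. By the choice of $A$,

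$$
\max_{A'}\langle\theta_{A'}^*,s\rangle\le\langle\tilde\theta_A^n,s\rangle+\alpha\|s\|_{(W_A^n)^{-1}}+Y\le\langle\theta_A^*,s\rangle+2\alpha\|s\|_{(W_A^n)^{-1}}+2Y.
$$

By (4) again, $\|s\|_{(W_A^n)^{-1}}\le C_{\rm reg}\|s\|_{(U_A^n)^{-1}}$. Sum over the steps, using Lemma A.2 and $\sum_{n,b}\|s_{n,b}\|\le C_S\sqrt d\,T/B$. This gives (2). ∎

### A.5 Proof of Corollary 1

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $x_i$ be predictable vectors, let $\xi_i$ be adapted and conditionally $C_R$-sub-Gaussian, and put $\bar V_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. Then, with probability at least $1-\delta$, for all $t$,

$$
\Big\|\sum_{i\le t}x_i\xi_i\Big\|^2_{\bar V_t^{-1}}\le C_R^2\big[2\log(1/\delta)+\log\det(\bar V_t/\lambda)\big].
$$

An episode's actions and sketches do not depend on its rewards, so we may reveal them first. For each action, take $\delta=\delta_1/M$ and let the $x_i$ be the rows of $B^{-1/2}\Pi^{k\top}\Gamma^k$, with $x_i=0$ when the action is not played. After episodes $0,\dots,n-1$, on $\mathcal E_0$,

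$$
\bar V_t\preceq V_n\preceq(\lambda+2T)I.
$$

By (6), Lemma A.1 applies with $\beta$ equal to the bracket in the corollary. Hence $|\langle e_n,s\rangle|\le\alpha\|s\|_{(W^n)^{-1}}$, and the proof of Theorem 3 goes through with $Y=0$. ∎
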